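\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{On memoryless predefined-time formation protocols for proximity networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies formation control for first-order agents that interact only within a distance $R$, so that their motion generates the network. Predefined-time consensus protocols solve this problem under the hypothesis that the network stays connected. We remove that hypothesis without using memory or clocks. Take $n\geq3$ agents in any dimension, any $r<R$, any target of distinct points that is connected at distance $r$, and any $T_c>0$. We construct a continuous time-invariant feedback that keeps the network connected and reaches the target by time $T_c$ from every initial configuration that is connected at distance $r$. The initial graph and the target graph may be unrelated. The agents have labels and a common orientation, know the target, may collide, and use the current displacements of the agents at most two hops away. They need no communication if they can sense beyond $2r$. For $n\geq4$, no protocol of this kind that leaves isolated agents at rest works without a margin between $r$ and $R$. For generic planar targets we also remove the labels and the common orientation, keeping a common sense of rotation, and we avoid collisions. Convergence in predefined time then holds on any given compact set of such initial configurations inside an open set of full measure. The main tool is a rough local potential that nearly freezes the shape of the group and leaves its scale free. The results are existence theorems, and the roughness required is not estimated.
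\end{abstract}

\end{frontmatter}

\section{Introduction}

Consensus protocols bring a group of agents to agreement through local exchanges, and formation control is one of their main uses~\cite{Olfati,Oh}. Nonlinear protocols reach agreement in finite time~\cite{WangXiao}, or in a time bounded independently of the initial condition~\cite{Parsegov}. In predefined-time protocols this bound is a design parameter~\cite{AldanaRobust}. Aldana-L\'opez et al.~\cite{Aldana} obtained a large class of such protocols for networks that switch among connected graphs. Their protocols are static and time-invariant, so the agents need neither internal states nor a shared clock.

The application in~\cite[Section~5]{Aldana} is a formation of mobile agents that are linked when they are within a given range. In that setting the switching is produced by the protocol. The guarantee needs the graph to be connected at all times, and nothing in the protocol enforces this; Example~\ref{ex:split} below shows that the group can split permanently. The difficulty is that some links may have to break before the target is reached, and an agent cannot tell locally whether a link is the last one joining two parts of the network.

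Several methods maintain connectivity~\cite{Zavlanos}. For rendezvous it is enough to preserve every link~\cite{Ando}. The formation controllers of~\cite{Ji,Kan2012} preserve the links of the desired formation graph, which must therefore be present initially. For other initial graphs, Ji and Egerstedt~\cite{Ji} use a hybrid controller that first gathers the agents and then changes mode. Other methods use dynamic estimators of the algebraic connectivity~\cite{Yang}, or graph matching and routing~\cite{Kan2015}. Recently, connectivity certificates were given for finite-time tracking of prescribed trajectories~\cite{Purswani}. Thus, these methods either restrict the initial graph or rely on modes, internal states or time-dependent references.

A related question is studied for robots that move in discrete rounds. With limited visibility and with memory, they can form a shrunken copy of a pattern, subject to a symmetry condition~\cite{Yamauchi}. Without memory, they can form connected patterns at full size under the same condition if all robots see each other initially~\cite{Hahn}. The problem of starting from an arbitrary connected configuration is posed in~\cite{Hahn}, and partial results are given in~\cite{Gerlach}. Another solution assumes that some robots start in a special arrangement that stores information~\cite{DiLuna}. These formation algorithms are not continuous feedback laws.

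\section{Contribution}

We show that a continuous static feedback can itself guarantee the connectivity assumed in~\cite{Aldana}. Let $R$ be the interaction range and let $r<R$ be arbitrarily close to it. Every agent knows the target, which consists of $n\geq3$ distinct points and is connected at distance $r$. Every agent uses only the current displacements of the agents at most two hops away.

Theorem~\ref{th:labelled} treats labelled agents with a common orientation, with collisions allowed, as in~\cite{Aldana}. It gives a protocol that keeps the network connected and reaches the target in a predefined time from \emph{every} configuration that is connected at distance $r$. To our knowledge, no continuous static distributed law with this domain of attraction was known for general targets, even with asymptotic convergence. Proposition~\ref{pr:margin} shows that the margin $r<R$ is necessary when $n\geq4$ and isolated agents stay at rest.

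Theorem~\ref{th:anonymous} treats identical planar agents that have no labels and no compass, but agree on the sense of rotation. For a generic target, it gives collision-free formation in a predefined time from any given compact set of configurations that are connected at distance $r$ and lie in a certain open set of full measure. This is a continuous-time counterpart of the problem in~\cite{Hahn}. It does not settle that problem, which has no margin and includes symmetric patterns.

Both theorems rest on Theorem~\ref{th:freeze}, which makes a connected group of unknown shape move almost by pure scaling. Uniform shrinking breaks no link. We arrange that the group shrinks while any part of it differs in shape from the target, and that it approaches the target size otherwise. No agent needs to know which case holds.

Some ingredients come from earlier work. Gathering before forming is the plan of~\cite{Ji,Yamauchi}, and positions serve as a substitute for memory in~\cite{DiLuna,Hahn}. Describing a planar shape by complex linear relations is the idea behind complex Laplacians~\cite{Lin}. The trapping of gradient flows by finely oscillating energies is known in materials science~\cite{Abeyaratne,Menon}, and our oscillation is a lacunary series of Weierstrass type. The new step is to trap many dependent scale-invariant quantities at once, from every initial condition, while the scale stays free.

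Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} constructs the potential and the protocol for labelled agents. Section~\ref{sec:anon} applies the construction to anonymous agents, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Proximity graphs}

A configuration is a vector $z=(z_1,\dots,z_n)\in(\R^d)^n$, where $n\geq3$ and $d\geq1$. It is \emph{collision-free} if its points are distinct. Norms are Euclidean and $\ip{\cdot}{\cdot}$ is the real inner product. The graph $\cX_R(z)$ has an edge $ij$ when $\|z_i-z_j\|<R$.

Let $b(z)$ be the least $s$ for which the pairs with $\|z_i-z_j\|\leq s$ form a connected graph. Thus $\cX_R(z)$ is connected if and only if $b(z)<R$. The function $b$ is homogeneous of degree one and $|b(z)-b(z')|\leq2\|z-z'\|$. Put
\[
\E=\Big\{z:\sum_i z_i=0\Big\},\qquad \cC_s=\{z\in\E: b(z)\leq s\}.
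\]
If $x\in\E$ and $\mathcal H$ is a connected graph on the agents, summing along paths gives
\begin{equation}\label{eq:poincare}
\|x\|\leq n^{3/2}\max_{ij\in\mathcal H}\|x_i-x_j\|.
\end{equation}
In particular, $\cC_s$ is compact.

A \emph{triple} is an ordered list $a=(i,j,k)$ of distinct agents, and $B_az=(z_j-z_i,z_k-z_i)\in\R^{2d}$. It is a \emph{wedge} of a graph if $ij$ and $ik$ are edges. Let $\K$ denote either $[0,\infty)$ or, when $\R^d=\R^2=\C$, the field $\C$.

\begin{lemma}\label{lem:wedge}
Let $\mathcal H$ be connected and let $x,x'\in\E$, with $x_i\neq x_j$ on every edge of $\mathcal H$. If $B_ax'\in\K B_ax$ for every wedge $a$ of $\mathcal H$, then $x'\in\K x$.
\end{lemma}
\begin{proof}
Every edge lies in a wedge, so $x'_j-x'_i=\lambda_{ij}(x_j-x_i)$ for a unique $\lambda_{ij}\in\K$. Adjacent edges have the same factor. Hence all factors equal one number $\lambda$, and $x'=\lambda x$ because both vectors are centred.
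\end{proof}

\subsection{Local protocols and predefined-time formation}

\begin{definition}
A \emph{local protocol} is a continuous map $u:(\R^d)^n\to(\R^d)^n$ such that $u_i(z)$ is determined by the labels $j$ and the displacements $z_j-z_i$ of the agents at graph distance at most two from $i$ in $\cX_R(z)$. In the plane, it is \emph{anonymous} if it commutes with permutations of the agents and with rotations.
\end{definition}

An agent obtains these data if its neighbours pass on their current measurements. It can also obtain them without communication by sensing up to distance $2R$. Since $R>r$ will be arbitrary, any sensing range greater than $2r$ is enough. Under an anonymous protocol all agents apply one rule, which ignores labels and can be evaluated in arbitrarily rotated frames.

The dynamics is $\dot z=u(z)$. We do not assume uniqueness, and our statements concern all maximal solutions. The protocols we construct satisfy $\sum_iu_i=0$. They preserve the centroid, so we define them on $\E$ and extend them by translation invariance. Throughout, $0<r<R$ and the target $p\in\cC_r$ is collision-free.

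Let $\Psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and vanish exactly at $0$. Put $f(v)=\Psi(\|v\|)v/\|v\|$ and $f(0)=0$. Unless stated otherwise, we assume
\begin{equation}\label{eq:osgood}
\int_0^1\frac{ds}{\Psi(s)}<\infty .
\end{equation}
One may take $\Psi(s)=\sqrt s$. No condition at infinity is needed, because $\cC_R$ is compact.

\begin{example}\label{ex:split}
Consider the edge-wise formation rule of~\cite{Aldana} on $\cX_R(z)$, namely $\dot z_i=\sum_{j\sim i}f(z_j-z_i-p_j+p_i)$. Let $d=1$, $r=1<R\leq3/2$, $p=(-1,-\frac12,\frac12,1)$ and $z(0)=(-\frac12,-\frac32,\frac32,\frac12)$. The initial links are $12$, $14$ and $34$. Consider the solution with $z_1=-z_4$ and $z_2=-z_3$. As long as no other link appears, $m=(z_3+z_4)/2$ and $g=z_4-z_3$ satisfy
\[
\dot m=\tfrac12 I f(2-2z_4),\qquad \dot g=2f(\tfrac12-g)+If(2-2z_4),
\]
where $I=1$ if $2z_4<R$ and $I=0$ otherwise. Hence $m\geq1$, and $I=1$ forces $g<0$. It follows that $g$ increases to $1/2$ and that $z_3\geq3/4$. So no other link appears, the link $14$ breaks, and the two pairs never meet again.
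\end{example}

\section{Main Result}
\label{sec:main}

The first part of the construction serves two settings.
\begin{itemize}
\item[(L)] Labelled agents: $\K=[0,\infty)$ and $\cR=\K p$.
\item[(A)] Anonymous planar agents: $\K=\C$ and $\cR=\bigcup_\pi\C\,\pi p$, where $\pi$ runs over the permutations of the agents.
\end{itemize}
Put $\delta(z)=\dist(z,\cR)$. For nonzero configurations put $\hat z=z/\|z\|$ and
\[
\vartheta(z)=\delta(\hat z),\qquad \Delta(z,x)=\min_{\lambda\in\K,\ |\lambda|=1}\|\hat z-\lambda\hat x\|.
\]
Thus $\Delta$ compares two shapes, and $\vartheta$ compares a shape with that of the target.

Fix $r<r_0<r_1<r_2<R$ and let $\Lambda=r_1/b(p)>1$. Let $w:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,r_2]$, positive on $[0,R)$ and zero on $[R,\infty)$. Write $w_{ij}=w(\|z_i-z_j\|)$, and $w_a=w_{ij}w_{ik}$ for $a=(i,j,k)$. Given $0<\rho\leq r/3$, let $\chi:[0,\infty)\to[0,1]$ be smooth, zero exactly on $[0,\rho]$ and equal to $1$ on $[2\rho,\infty)$.

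\begin{remark}\label{rem:local}
If $\|z\|\leq2\rho$, all distances are less than $r$. So an agent that is not adjacent to all others knows that $\|z\|>2\rho$, and an agent that is adjacent to all others knows $z$. A local protocol therefore stays local under any continuous modification inside the ball $\|z\|\leq2\rho$.
\end{remark}

We begin with the trapping mechanism. Given $m\geq1$, let $\phi:\R\to[0,1]$ be smooth, $1$-periodic, not identically zero, and zero outside $[0,\frac1{2m}]+\mathbb Z$. For $N\leq\infty$ define
\begin{equation}\label{eq:h}
h_N(s)=\sum_{\ell=1}^N2^{-\ell^2}\phi\big(4^{\ell^2}s\big),\qquad 0\leq h_N\leq1 .
\end{equation}

\begin{lemma}\label{lem:trap}
For $\nu=1,\dots,m$, let $g_\nu:\E\to[0,\infty)$ be locally Lipschitz and let $\theta_\nu$ be smooth on $\{g_\nu>0\}$. Put $U_N=\sum_\nu g_\nu h_N(\theta_\nu)$, each term being zero where $g_\nu=0$, and suppose that $U_N$ is $C^1$ for finite $N$. Let $G:\E\to\E$ be continuous. For each finite $N$, let $z^N:[0,T]\to\E$ be a continuous curve that solves $\dot z=G(z)-\nabla U_N(z)$ up to a time $t_N\leq T$ and is constant afterwards. Suppose that these curves lie in one ball.

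Then a subsequence converges uniformly to an absolutely continuous curve $z$ such that, for every $\nu$,
\[
\frac{d}{dt}\theta_\nu(z(t))=0\quad\text{for almost every $t$ with }g_\nu(z(t))>0 .
\]
\end{lemma}
\begin{proof}
Let $M$ bound $\|G\|$ on the ball. For $t\neq t_N$,
\[
\frac{d}{dt}U_N(z^N)=\ip{G(z^N)-\dot z^N}{\dot z^N}\leq\tfrac12M^2-\tfrac12\|\dot z^N\|^2 .
\]
On the ball, the $U_N$ are uniformly bounded and converge uniformly to $U_\infty$. Hence $\dot z^N$ is bounded in $L^2$, a subsequence converges uniformly to an absolutely continuous curve $z$, and $U_\infty(z(t))-M^2t/2$ is nonincreasing. In particular, $z$ and $U_\infty\circ z$ are both differentiable at almost every $t\in(0,T)$.

Fix such a $t$. Let $J=\{\nu:g_\nu(z(t))>0\}$, and let $v_\nu=\frac{d}{dt}\theta_\nu(z(t))$ for $\nu\in J$. Choose a sequence $\ell\to\infty$ along which $4^{\ell^2}\theta_\nu(z(t))\to\varphi_\nu$ modulo $1$ for all $\nu\in J$. Fix $s\in\R$, take increments from time $t$ to time $t+4^{-\ell^2}s$, and multiply them by $2^{\ell^2}$.

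The increments of $U_\infty\circ z$ and of each $g_\nu\circ z$ are $O(4^{-\ell^2})$, so they disappear in the limit. This also disposes of the indices $\nu\notin J$. For $\nu\in J$, the terms of~\eqref{eq:h} with index $k\neq\ell$ contribute
\[
O\Big(2^{-\ell^2}\sum_{k<\ell}2^{k^2}\Big)+O\Big(2^{\ell^2}\sum_{k>\ell}2^{-k^2}\Big)\longrightarrow0 .
\]
Only the term with index $\ell$ survives, and we obtain
\[
\sum_{\nu\in J}g_\nu(z(t))\big[\phi(\varphi_\nu+v_\nu s)-\phi(\varphi_\nu)\big]=0\qquad\text{for all }s\in\R .
\]
So the sum of $g_\nu(z(t))\phi(\varphi_\nu+v_\nu s)$ over the indices $\nu\in J$ with $v_\nu\neq0$ is constant in $s$. If there were such an index, this sum would be positive somewhere. But it has at most $m$ terms, each nonzero on a set of density at most $1/(2m)$, so it also vanishes somewhere. Hence $v_\nu=0$ for all $\nu\in J$.
\end{proof}

The lemma assumes no independence among the $\theta_\nu$. We apply it to the shapes of all triples. For $y\in\R^{2d}\setminus\{0\}$ put $\Theta(y)=y/\|y\|$ in setting (L), and $\Theta(y)=(|y_1|^2,y_1\bar y_2)/\|y\|^2\in\R^3$ in setting (A). In both cases $\Theta(y')=\Theta(y)$ if and only if $y'\in\K y$.

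\begin{lemma}\label{lem:rigid}
For all $\rho,\mu>0$ there is $\eta>0$ with the following property. Let $z:[0,T]\to\E$ be continuous, with $z(0)\in\cC_r$ and $\rho\leq\|z(t)\|\leq\|z(0)\|$. Suppose that
\[
\|\Theta(B_az(t))-\Theta(B_az(0))\|_\infty\leq\eta
\]
whenever $w_a\|B_az\|>0$ throughout $[0,t]$. Then $\Delta(z(t),z(0))<\mu$ for all $t$.
\end{lemma}
\begin{proof}
Otherwise there are curves $z^k$ that satisfy the hypotheses with $\eta_k\to0$ and violate the conclusion. We may assume that $z^k(0)\to x\in\cC_r\setminus\{0\}$. Let $\mathcal H$ consist of the pairs with $0<\|x_i-x_j\|\leq r$. This graph is connected, since $x$ occupies at least two positions and coincident agents have the same neighbours.

Choose $\mu'\in(0,\mu]$ so small that the following holds for large $k$: if $\rho\leq\|z\|\leq\|z^k(0)\|$ and $\Delta(z,z^k(0))\leq\mu'$, then the lengths in $z$ of the edges of $\mathcal H$ lie in a fixed compact subinterval of $(0,R)$. Stop $z^k$ when $\Delta(z^k(t),z^k(0))$ first equals $\mu'$, and let $x'$ be a limit point of the endpoints. Then $\Delta(x',x)=\mu'$, and $\Theta(B_ax')=\Theta(B_ax)$ for every wedge of $\mathcal H$. Lemma~\ref{lem:wedge} gives $\Delta(x',x)=0$, a contradiction.
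\end{proof}

Put $\mu_0=(r_0-r)/(2n^{3/2}r)$. If $x\in\cC_r$, $0<\|z\|\leq\|x\|$ and $\Delta(z,x)\leq\mu_0$, then
\begin{equation}\label{eq:safe}
b(z)\leq\|x\|\,\big(b(\hat x)+2\mu_0\big)\leq r_0 .
\end{equation}

\begin{theorem}[A local potential that freezes the shape]\label{th:freeze}
Let $0<\rho\leq r/3$ and $0<\mu\leq\mu_0$. There is $\vartheta_0>0$ with the following property. Suppose that $G:\E\to\E$ is continuous, $\cT\subset\E$ is closed, $c>0$, and
\begin{equation}\label{eq:radial}
\ip{z}{G(z)}\leq-c\qquad\text{for }z\in\cC_{r_0}\setminus\cT,\ \|z\|\geq\rho .
\end{equation}
Then there is a function $U$ with locally Lipschitz gradient such that:
\begin{itemize}
\item[(i)] $-\nabla U$ is a local protocol, anonymous in setting (A), and it vanishes wherever $\|z\|\leq\rho$ or $\vartheta(z)\leq\vartheta_0$.
\item[(ii)] Every solution of $\dot z=G(z)-\nabla U(z)$ from $\cC_r$ reaches $\cT\cup\{\|z\|\leq\rho\}$ by time $n^3r^2/c$. Until then it stays in $\cC_{r_0}$ and satisfies $\Delta(z(t),z(0))\leq\mu$.
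\end{itemize}
\end{theorem}
\begin{proof}
Take $\eta$ from Lemma~\ref{lem:rigid} for $\rho$ and $\mu/2$. Let $Z\subset\R$ be the finite set of all coordinates of the vectors $\Theta(B_ap)$. Choose a smooth $\zeta:\R\to[0,1]$ whose zero set is a neighbourhood of $Z$ and contains no interval longer than $\eta$. Let $\theta_{a,l}(z)$ be the $l$-th coordinate of $\Theta(B_az)$. By continuity and scale invariance, there is $\vartheta_0>0$ such that $\vartheta(z)\leq\vartheta_0$ implies $B_az\neq0$ and $\zeta(\theta_{a,l}(z))=0$ for all $a,l$. This number does not depend on $G$, $\cT$ or $c$.

Let $m$ be the number of pairs $(a,l)$. For $\gamma>0$ define
\begin{equation}\label{eq:U}
g_{a,l}=\gamma\,\chi(\|z\|)\,w_a\,\|B_az\|^2\,\zeta(\theta_{a,l}),\qquad U_N=\sum_{a,l}g_{a,l}\,h_N(\theta_{a,l}).
\end{equation}
A function that is positively homogeneous of degree two and smooth away from the origin has a Lipschitz gradient. So $g_{a,l}$ and $U_N$ have locally Lipschitz gradients. Apart from $\chi$, each term involves one triple, and it vanishes with its gradient unless that triple is a wedge of $\cX_R(z)$. By Remark~\ref{rem:local}, $-\nabla U_N$ is local. In setting (A), $U_N$ is invariant under rotations and permutations. Finally, $U_N\geq0$, so its gradient vanishes at its zeros. Thus (i) holds for every $N$.

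The functions $\theta_{a,l}$ are constant along rays. We can therefore fix $\gamma$ so small that
\begin{equation}\label{eq:virial}
|\ip{z}{\nabla U_N}|\leq\sum_{a,l}|\ip{z}{\nabla g_{a,l}}|\leq c/2\qquad\text{on $\cC_{r_0}$, for all }N.
\end{equation}
Stop a solution from $\cC_r$ when it first meets $\cT\cup\{\|z\|\leq\rho\}$ or first satisfies $\Delta(z(t),z(0))=\mu$. Before the stopping time, whenever $\|z(t)\|\leq\|z(0)\|$, we have $z(t)\in\cC_{r_0}$ by~\eqref{eq:safe}, and then $\frac{d}{dt}\|z\|^2\leq-c$ by~\eqref{eq:radial} and~\eqref{eq:virial}. So these relations persist until the stopping time, which is at most $n^3r^2/c$.

It remains to find an $N$ for which no solution stops with $\Delta=\mu$. Suppose that for each $N$ one does, at time $t_N$. Apply Lemma~\ref{lem:trap} and assume that $t_N\to t_*$. The limit curve satisfies $\Delta(z(t_*),z(0))=\mu$ and $\|z(t_*)\|\geq\rho$, and $\|z(t)\|^2+ct$ is nonincreasing on $[0,t_*]$. Hence $\chi(\|z(t)\|)>0$ for $t<t_*$.

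Let $t<t_*$ and suppose that $w_a\|B_az\|>0$ on $[0,t]$. On this interval $\theta=\theta_{a,l}\circ z$ is absolutely continuous, and Lemma~\ref{lem:trap} gives $\zeta(\theta)\dot\theta=0$ almost everywhere. Thus $\int_{\theta(0)}^{\theta(t)}\zeta=0$, which forces $|\theta(t)-\theta(0)|\leq\eta$. Lemma~\ref{lem:rigid} now gives $\Delta(z(t),z(0))<\mu/2$ for all $t<t_*$, a contradiction.
\end{proof}

\subsection{Predefined-time formation from every configuration in $\cC_r$}

We work in setting (L). Let $\Pi_a$ be the nearest-point projection onto the half-line $[0,\infty)B_ap$. The protocol is
\begin{equation}\label{eq:protocol}
u=\kappa\,(G_0+\epsilon F-\nabla U),\qquad
G_0=-\sum_aw_aB_a^T\big(B_az-\Pi_a(B_az)\big),\qquad
F_i=\sum_jw_{ij}f(z_j-z_i-p_j+p_i).
\end{equation}
Here $F$ is the rule of Example~\ref{ex:split} with weights that fade at the range. The term $G_0$ penalizes errors of shape and ignores errors of scale.

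\begin{theorem}[Predefined-time formation on proximity networks]\label{th:labelled}
Let $n\geq3$, $d\geq1$, $0<r<R$ and $T_c>0$, and let $p\in\cC_r$ be collision-free. There are $\epsilon,\kappa>0$ and $U$ for which~\eqref{eq:protocol} is a local protocol with the following property. Every solution with $b(z(0))\leq r$ exists for all $t\geq0$, keeps $\cX_R(z(t))$ connected, and satisfies
\[
z_i(t)=p_i+\frac1n\sum_jz_j(0)\qquad\text{for all $i$ and all }t\geq T_c .
\]
The formation is also Lyapunov stable.
\end{theorem}
\begin{proof}
Take $\kappa=1$ at first, and put $G=G_0+\epsilon F$ and $Q=\sum_aw_a\|B_az-\Pi_a(B_az)\|^2$. Projection onto a half-line satisfies $\ip{\Pi_ay}{y-\Pi_ay}=0$ and $\ip{B_ap}{y-\Pi_ay}\leq0$. Therefore
\begin{equation}\label{eq:Q}
\ip{z}{G_0}=-Q,\qquad\ip{z-\lambda p}{G_0}\leq-Q\quad(\lambda\geq0).
\end{equation}
By Lemma~\ref{lem:wedge}, $Q(z)>0$ whenever $b(z)<R$ and $z\notin\cR$.

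\emph{Choice of the parameters.} Take $\vartheta_0$ from Theorem~\ref{th:freeze} with $\rho=r/3$ and $\mu=\mu_0$. Let
\[
\cT=\{z\in\E:\ \delta(z)\leq\delta_1,\ \|z\|\leq\Lambda\|p\|\},
\]
where $0<\delta_1\leq\rho\vartheta_0$ is so small that
\begin{equation}\label{eq:tube}
\cC_{r_0}\cap\{\delta\leq\delta_1\}\subset\cT\subset\cC_{r_2},\qquad\ip{z}{F}<0\ \text{ on }\cT\cap\{\|z\|=\Lambda\|p\|\}.
\end{equation}
The inclusions hold for small $\delta_1$ because $b$ is homogeneous and Lipschitz and $r_0<b(\Lambda p)<r_2$. The inequality holds by continuity, because at $z=\Lambda p$,
\[
\ip{z}{F}=-\Lambda\sum_{i<j}w_{ij}\|p_i-p_j\|\,\Psi\big((\Lambda-1)\|p_i-p_j\|\big)<0 .
\]
By compactness there is $c>0$ with $Q\geq2c$ on $\cC_{r_2}\cap\{\delta\geq\delta_1\}$. Choose $\epsilon>0$ with $\epsilon\|z\|\|F(z)\|\leq c$ on $\cC_{r_2}$. Then $\ip{z}{G}\leq-c$ on all of $\cC_{r_0}\setminus\cT$. Let $U$ be given by Theorem~\ref{th:freeze}. Since $\delta_1\leq\rho\vartheta_0$, we have $\nabla U=0$ on $\cT$.

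\emph{Arrival in $\cT$.} By Theorem~\ref{th:freeze}, a solution stays in $\cC_{r_0}$ until it reaches $\cT$ or the ball $\|z\|\leq\rho$. This ball lies in $\cC_r$, and $\nabla U=0$ on it. So there $\frac{d}{dt}\|z\|^2\leq-2c$ until $\cT$ is reached. Every solution therefore enters $\cT$ by time $T_1=2n^3r^2/c$, with a connected graph throughout.

\emph{Invariance of $\cT$.} Let $Pz$ be the point of $\cR$ nearest to $z$. At points of $\cT$ with $\delta=\delta_1$, relation~\eqref{eq:Q} and the bound $\|z-Pz\|\leq\|z\|$ give
\[
\tfrac12\tfrac{d}{dt}\delta^2=\ip{z-Pz}{G}\leq-2c+c<0 .
\]
At points of $\cT$ with $\|z\|=\Lambda\|p\|$, relations~\eqref{eq:Q} and~\eqref{eq:tube} give $\frac{d}{dt}\|z\|^2<0$. So no solution leaves $\cT$. Since $\cT\subset\cC_{r_2}$, solutions exist for all time and the graph stays connected.

\emph{Convergence.} In $\cT$, put $x=z-p$ and $V=n^{-3/2}\|x\|\leq2R$. By~\eqref{eq:Q},
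\[
\tfrac12\tfrac{d}{dt}\|x\|^2\leq-\epsilon\sum_{i<j}w_{ij}\|x_i-x_j\|\,\Psi(\|x_i-x_j\|).
\]
The pairs with $w_{ij}=1$ form a connected graph, so by~\eqref{eq:poincare} one of them has $\|x_i-x_j\|\geq V$. Hence $\dot V\leq-\epsilon n^{-3}\Psi(V)$ while $V>0$. Thus $V$ reaches zero within the time
\[
T_2=\frac{n^3}{\epsilon}\int_0^{2R}\frac{ds}{\Psi(s)}
\]
and stays there. As $\cT$ is a neighbourhood of $p$, this also proves stability. The gain $\kappa$ only rescales time, so any $\kappa\geq(T_1+T_2)/T_c$ completes the proof.
\end{proof}

\subsection{The margin is necessary}

The ratio $R/r$ in Theorem~\ref{th:labelled} may be arbitrarily close to one. The next result shows that one protocol cannot serve all $r<R$. It applies to protocols that leave isolated agents at rest, as~\eqref{eq:protocol} does.

\begin{proposition}\label{pr:margin}
Let $n\geq4$, and let $u$ be a local protocol with $u_i(z)=0$ whenever $i$ is isolated in $\cX_R(z)$. Then some solution with $\cX_R(z(0))$ connected either loses connectivity or fails to converge to $p$ up to translation.
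\end{proposition}
\begin{proof}
Suppose that no such solution loses connectivity. Let $z$ have a connected graph and Euclidean diameter $D=\|z_i-z_j\|>2R$. Put $e=(z_i-z_j)/D$, and let $I$ be the set of agents located at $z_i$. Let $k$ be an agent at the largest graph distance from $i$. This distance is at least three, and deleting $k$ leaves the graph connected.

Move $k$ to $z_i+Re$ and call the result $z'$. Every $l$ satisfies $\ip{z_l-z_i}{e}\leq0$. So $k$ is now at distance exactly $R$ from the agents in $I$ and farther from all others. Hence $u_k(z')=0$, and $u_l(z')=u_l(z)$ for $l\in I$.

Suppose that $\ip{u_l(z)}{e}<0$ for all $l\in I$. Then, near $z'$, all distances from $k$ to $I$ increase at a rate bounded below. Placing $k$ at $z_i+(R-\varepsilon)e$ with small $\varepsilon>0$ gives a connected configuration from which connectivity is lost. Therefore $\ip{u_l(z)}{e}\geq0$ for some $l\in I$.

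The same argument applies at $z_j$ with $-e$. So the lower right Dini derivative of the diameter is nonnegative whenever the diameter exceeds $2R$, and such a diameter never decreases. A straight chain with spacing slightly below $R$ has diameter greater than both $2R$ and the diameter of $p$. No solution from this chain converges to $p$.
\end{proof}

\section{Application to anonymous agents without a compass}
\label{sec:anon}

We now work in setting (A). Call $p$ \emph{generic} if the ratios $(p_k-p_i)/(p_j-p_i)$ of different triples are different. These ratios are distinct rational functions of $p$, so generic targets form an open set of full measure. For a generic target, three given distinct points lie in $S(\{p_1,\dots,p_n\})$ for at most one similarity $S(x)=\lambda x+x_0$. Also, $\pi p\in\C p$ only when $\pi$ is the identity. A \emph{copy} of $p$ is a rotated and relabelled version of it, of the same size.

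Some initial conditions must be excluded. From a regular polygon, an anonymous protocol always has a solution that keeps the rotational symmetry.

\begin{theorem}[Collision-free formation by anonymous agents]\label{th:anonymous}
Let $n\geq3$, $d=2$ and $0<r<R$, and let $p\in\cC_r$ be generic. There is an open set $\cO\subset\E$ of full measure such that the following holds for every compact set $\cK\subset\cC_r$ of collision-free configurations.
\begin{itemize}
\item[(a)] If $\cK\subset\cO$ and $T_c>0$, there is an anonymous local protocol under which every solution from $\cK$ is at rest at a copy of $p$ for all $t\geq T_c$.
\item[(b)] There is a locally Lipschitz anonymous local protocol under which the solution converges exponentially to a copy of $p$ for almost every initial condition in $\cK$.
\end{itemize}
In both cases every solution from $\cK$ stays collision-free and keeps $\cX_R(z(t))$ connected for all $t\geq0$.
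\end{theorem}

We first define anonymous versions of $G_0$ and $F$. Let $\mathcal L\subset\C^2$ be the union of the distinct complex lines $\C B_ap$. For nonzero $y$ in a small conical neighbourhood of $\mathcal L$, let $\Pi y=\lambda B_ap$ be the orthogonal projection onto the nearest line, and put $\Pi^1y=(\lambda/|\lambda|)B_ap$. Let $\psi:\C^2\setminus\{0\}\to[0,1]$ be smooth, invariant under complex scaling, supported in this neighbourhood, and equal to $1$ near $\mathcal L$.

Overlapping triples must also be matched with compatible parts of the target. Let $\mathcal L'\subset\C^3$ be the union of the complex lines spanned by $(p_j-p_i,p_k-p_i,p_l-p_i)$ for distinct $i,j,k,l$. Put
\[
\beta(v)=\max\{0,\dist(v,\mathcal L')-\tau\|v\|\}.
\]
Choose $\tau>0$ so small that $\beta(1,\alpha,\alpha')>0$ whenever $\alpha,\alpha'$ are ratios of $p$ and $(1,\alpha,\alpha')\notin\mathcal L'$. For $i\neq j$ let
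\[
\beta_{ij}=\sum_{k,l}w_{ij}w_{ik}(w_{il}+w_{jl})\,\beta(z_j-z_i,z_k-z_i,z_l-z_i),
\]
where $i,j,k,l$ are distinct. If $n=3$, put $\beta_{ij}=0$. Both $i$ and $j$ can compute $\beta_{ij}$ from two-hop data. With $y_a=B_az$, define
\begin{align*}
G_0&=-\sum_aw_aB_a^T\big(y_a-\psi(y_a)\Pi y_a\big)-\sum_{i\neq j}\beta_{ij}\,\nabla\tfrac12|z_i-z_j|^2,\\
F&=-\sum_aw_a\,\psi(y_a)\,\|y_a\|\,B_a^Tf\big(y_a-\Pi^1y_a\big).
\end{align*}
Terms containing $\psi$ are zero outside its support and at $y_a=0$. Both fields are anonymous local protocols and are $O(\|z\|)$ on bounded sets. The field $G_0$ is locally Lipschitz, and so is $F$ if $\Psi(s)=s$. We allow this choice of $\Psi$ below. Put
\[
Q=-\ip{z}{G_0}=\sum_aw_a\big(\|y_a\|^2-\psi(y_a)\|\Pi y_a\|^2\big)+\sum_{i\neq j}\beta_{ij}|z_i-z_j|^2\geq0 .
\]

\begin{lemma}\label{lem:identify}
If $z\in\E$, $b(z)<R$ and $Q(z)=0$, then $z\in\cR$.
\end{lemma}
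\begin{proof}
Assume $z\neq0$. Every wedge of $\cX_R(z)$ has $y_a\in\mathcal L$. If $z_i=z_j$ with $i\neq j$, connectivity gives a neighbour $k$ of $i$ at another position, and $(0,z_k-z_i)\notin\mathcal L$. So $z$ is collision-free, and each wedge is the image of a triple of $p$ under exactly one similarity.

Consider two wedges that share an edge $ij$ and have third vertices $k\neq l$. Name the ends of the edge so that $k$ is adjacent to $i$. The corresponding term of $\beta_{ij}$ has positive weight, so its factor $\beta$ vanishes. By the choice of $\tau$, the four points are the image of four points of $p$ under one similarity. Hence the two wedges have the same similarity. By connectivity, one similarity $S$ serves all wedges. The $n$ distinct points of $z$ then lie in $S(\{p_1,\dots,p_n\})$. Since $z$ and $p$ are centred, $z\in\cR$.
\end{proof}

Let $V(z)$ be the distance from $z$ to the set of copies of $p$.

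\begin{lemma}\label{lem:near}
There are $\vartheta_*,c_0,c_1,c_2>0$ such that, at every nonzero $z\in\cC_{r_2}$ with $\vartheta(z)\leq\vartheta_*$, the functions $\vartheta^2$ and $V^2$ are smooth and
\[
\ip{\nabla\vartheta^2}{G_0}\leq-c_0\vartheta^2,\qquad\ip{\nabla V^2}{G_0}\leq0,\qquad\ip{\nabla V^2}{F}\leq-c_2\|z\|V\Psi(c_1V).
\]
\end{lemma}
\begin{proof}
For small $\vartheta_*$, the nearest line of $\cR$ and the nearest copy of $p$ are unique, which gives smoothness. After a permutation and a rotation, the projection of $z$ onto $\cR$ is $\lambda p$ with $\lambda>0$, and $V=\|z-p\|$. Also $\psi(y_a)=1$, $\beta_{ij}=0$, and $\Pi y_a=\lambda_aB_ap$ with $|\lambda_a-\lambda|\leq C\delta$. Here and below, $C$ denotes constants that do not depend on $z$ or on small $\vartheta_*$.

It follows that $\ip{z-z'}{G_0}=-Q$ for all $z'\in\C p$. Taking $z'=p$ proves the second inequality, and taking $z'=\lambda p$ gives
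\[
\ip{\nabla\vartheta^2}{G_0}=-2(1-\vartheta^2)Q/\|z\|^2 .
\]
The pairs with $w_{ij}=1$ form a connected graph. By Lemma~\ref{lem:wedge}, the quadratic form $\sum\dist(B_az,\C B_ap)^2$, summed over its wedges, has kernel $\C p$. There are finitely many graphs, so
\begin{equation}\label{eq:coercive}
\delta\leq C\max_{w_a=1}\|y_a-\Pi y_a\|.
\end{equation}
Thus $\delta^2\leq CQ$, which proves the first inequality.

For the third, put $\varphi_a=\arg\lambda_a$, so that $|\varphi_a|\leq C\vartheta$. Put also
\[
q_a=\Pi^1y_a=e^{\mathrm i\varphi_a}B_ap,\qquad v_a=y_a-q_a=(y_a-\Pi y_a)+(|\lambda_a|-1)q_a .
\]
The last two summands are orthogonal. We have $V\leq\delta+|\lambda-1|\|p\|$ and $|\lambda-1|\leq\big||\lambda_a|-1\big|+C\delta$. By~\eqref{eq:coercive}, there is therefore $c_1>0$ such that some triple with $w_a=1$ has $\|v_a\|\geq c_1V$.

Next, $B_a(z-p)=v_a+(1-e^{-\mathrm i\varphi_a})q_a$, and $v_a$ is orthogonal to $\mathrm iq_a$. Hence
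\[
\ip{B_a(z-p)}{v_a}=\|v_a\|^2+(1-\cos\varphi_a)\ip{q_a}{v_a}\geq\|v_a\|\big(\|v_a\|-C\vartheta^2\big).
\]
The distance from $p$ to the real line through $z$ is $\|p\|\vartheta$, so $\|p\|\vartheta\leq V$. Thus
\[
-\ip{z-p}{F}\geq\sum_aw_a\|y_a\|\,\Psi(\|v_a\|)\big(\|v_a\|-C\vartheta_*V\big).
\]
Every $\|y_a\|$ is comparable to $\|z\|$. For small $\vartheta_*$, the triple found above contributes at least a fixed positive multiple of $\|z\|V\Psi(c_1V)$. A negative term has $\|v_a\|<C\vartheta_*V\leq c_1V$, so the negative terms total at most $C\vartheta_*\|z\|V\Psi(c_1V)$ in absolute value. Decreasing $\vartheta_*$ proves the third inequality.
\end{proof}

Once the agents all see each other, their shape can be changed by the following field, which is constructed in the appendix.

\begin{lemma}\label{lem:steer}
There are an open cone $\cO\subset\E$ of full measure and a Lipschitz field $X$ on $\E$ with the following properties. The cone is invariant under rotations and permutations, contains $\cR\setminus\{0\}$, and consists of collision-free configurations. The field commutes with rotations and permutations, is positively homogeneous of degree one, satisfies $\ip{z}{X}=0$, and vanishes outside $\cO$. Along its trajectories in $\cO$ we have $\vartheta\to0$, and $\ip{\nabla\vartheta^2}{X}<0$ wherever $\vartheta$ is positive and small enough.
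\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:anonymous}]
Take $\cO$ and $X$ from Lemma~\ref{lem:steer}. Use a function $\Psi$ satisfying~\eqref{eq:osgood} for (a), and $\Psi(s)=s$ for (b).

\emph{Choice of the protocol.} Choose $0<\rho\leq r/3$ below all norms in $\cK$. Choose $0<\mu\leq\mu_0$ so that the compact set $\cK'$ of unit vectors within $\Delta$-distance $\mu$ of $\cK$ is collision-free and, in case (a), lies in $\cO$. Take $\vartheta_0$ from Theorem~\ref{th:freeze}, and let
\[
\cT=\{z\in\E:\ \delta(z)\leq\vartheta_1\|z\|,\ \|z\|\leq\Lambda\|p\|\}.
\]
Here $0<2\vartheta_1\leq\min\{\vartheta_0,\vartheta_*,1\}$ is so small that $\{\vartheta\leq2\vartheta_1\}\subset\cO$, that $\ip{\nabla\vartheta^2}{X}<0$ for $0<\vartheta\leq2\vartheta_1$, and that~\eqref{eq:tube} holds with $\{\vartheta\leq\vartheta_1\}$ in place of $\{\delta\leq\delta_1\}$. The last requirement can be met as before, since $\ip{z}{F}<0$ at $z=\Lambda p$.

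Put $H=G_0+\epsilon F$. By Lemma~\ref{lem:identify} and compactness, $H$ satisfies~\eqref{eq:radial} for some $c>0$ if $\epsilon$ is small. By Lemma~\ref{lem:near} and the bound $\|F\|\leq C\|z\|$, we may also arrange that $\ip{\nabla\vartheta^2}{H}$ is bounded above by a negative constant on $\cC_{r_2}\cap\{\vartheta_1\leq\vartheta\leq2\vartheta_1\}$.

Let $\xi:[0,1]\to[0,1]$ be Lipschitz, zero on $[0,\vartheta_1]$ and one on $[2\vartheta_1,1]$. With $H^\perp=H-\ip{\hat z}{H}\hat z$, define
\[
G=H+\big(1-\chi(\|z\|)\big)\,\xi(\vartheta)\,(X-H^\perp),\qquad G(0)=0 .
\]
This field is $O(\|z\|)$ on bounded sets, and it is an anonymous local protocol by Remark~\ref{rem:local}. In case (b) it is locally Lipschitz, because the factors depending on $\hat z$ multiply Lipschitz fields that vanish at the origin. Since $\ip{z}{G}=\ip{z}{H}$, Theorem~\ref{th:freeze} provides $U$. The protocol is $u=\kappa(G-\nabla U)$, and we take $\kappa=1$ at first.

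\emph{Contraction.} A solution from $\cK$ reaches $\cT$ or the sphere $\|z\|=\rho$ within a uniformly bounded time. Up to that time $\|z\|\geq\rho$, $\hat z\in\cK'$ and $z\in\cC_{r_0}$. So there is no collision and the graph is connected.

\emph{Change of shape.} Suppose that the sphere is reached first. By~\eqref{eq:radial}, the solution stays in the ball $\|z\|\leq\rho$ until it enters $\cT$. In this ball the graph is complete and $\nabla U=0$. The norm decays at most exponentially, so it stays positive.

While $\vartheta\geq2\vartheta_1$, the direction $\hat z$ follows $X$. If $\hat z\notin\cO$, it stays constant and collision-free forever. If $\hat z\in\cO$, it stays in $\cO$ and reaches $\{\vartheta\leq2\vartheta_1\}$. By continuous dependence, the time needed is bounded on compact subsets of $\cO$. For $\vartheta_1\leq\vartheta\leq2\vartheta_1$, the component of $G$ orthogonal to $z$ is a convex combination of $H^\perp$ and $X$, so $\vartheta$ decreases at a uniform rate. The solution therefore enters $\cT\setminus\{0\}$ without collisions. In case (a), the entry time is bounded above and the norm at entry is bounded away from zero, uniformly over all solutions from $\cK$.

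\emph{Convergence.} On $\cT$ the protocol equals $H$. It strictly decreases $\vartheta$ where $\vartheta=\vartheta_1$, and it strictly decreases $\|z\|$ where $\|z\|=\Lambda\|p\|$. So $\cT\setminus\{0\}$ is forward invariant. Its configurations are collision-free and lie in $\cC_{r_2}$. By Lemma~\ref{lem:near},
\begin{equation}\label{eq:V}
\tfrac{d}{dt}V^2\leq-\epsilon c_2\|z\|V\Psi(c_1V).
\end{equation}
We need a lower bound for $\|z\|$. Let $t_1$ be the first time, if any, at which the solution is in $\cT$ and $\|z\|\leq\|p\|$. Since $\vartheta\leq1/2$, at that time
\[
V^2=\|p\|^2+\|z\|^2-2\|p\|\|z\|\sqrt{1-\vartheta^2}\leq\|p\|^2-(\sqrt3-1)\|p\|\|z\|\leq\big(\|p\|-\|z\|/3\big)^2 .
\]
As $V$ is nonincreasing, $\|z(t)\|\geq\|p\|-V(t)\geq\|z(t_1)\|/3$ for $t\geq t_1$. Thus $\|z\|$ never falls below one third of the smaller of $\|p\|$ and its value at entry.

In case (a), relations~\eqref{eq:V} and~\eqref{eq:osgood} show that $V$ reaches zero within a uniform time and stays there. The field $H$ vanishes at the copies of $p$, so the solution is then at rest. A large enough $\kappa$ gives the bound $T_c$.

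In case (b), $V$ decays exponentially and $\|H\|\leq CV$. So a solution that enters $\cT$ converges exponentially to one copy of $p$. A solution that never enters $\cT$ lies in the null set $\E\setminus\cO$ at some integer time. The flow maps of a locally Lipschitz field have locally Lipschitz inverses, so the initial conditions of these solutions form a null set.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

With two-hop measurements and any positive margin in range, a continuous static protocol can keep a proximity network connected and bring labelled agents with a common orientation to any connected target of distinct points in a predefined time. For generic planar targets, anonymous agents without a compass can do the same without collisions, on compact sets of initial conditions that avoid a closed null set.

These are existence results. The number $N$ in~\eqref{eq:U} comes from a compactness argument, and the potential oscillates on the scale $4^{-N^2}$. The protocols may therefore need very large gains and very precise measurements. It remains open whether gains polynomial in $n$ suffice, and whether one-hop measurements suffice for every margin. Anonymous agents with non-generic targets, or in three dimensions, are also not covered.

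\appendix
\section{Construction of the steering field}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Let $\Gamma$ be the compact group generated by rotations and permutations. Remove from the unit sphere of $\E\cong\C^{n-1}$ the subspaces $z_i=z_j$ and the eigenspaces of all permutations other than the identity. These are finitely many complex subspaces. None contains $p$, so each has real codimension at least two. The remaining set $\mathcal M$ is open, connected and of full measure in the sphere, and $\Gamma$ acts freely on it. Hence $\mathcal M/\Gamma$ is a connected manifold. Let $o$ be the class of $\hat p$.

Take a complete Riemannian metric on $\mathcal M/\Gamma$, and modify it on a compact set so that it equals the quotient metric near $o$. The distance from $o$ then equals $\arcsin\vartheta$ near $o$. On a complete connected Riemannian manifold, the cut locus of a point is closed and has measure zero, and the exponential map is a diffeomorphism from a star-shaped open set onto its complement~\cite[Theorem~10.34]{Lee}. On this complement the field $-\nabla\frac12\dist(o,\cdot)^2$ is smooth, and its trajectories converge to $o$ along minimizing geodesics.

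Let $\cO_1\subset\mathcal M$ be the preimage of this complement. Lift the field orthogonally to the orbits of $\Gamma$, obtaining an equivariant field $Y$ on $\cO_1$. Its forward trajectories have compact closure in $\cO_1$, and $\vartheta\to0$ along them.

Choose smooth invariant functions $\sigma_k\geq0$ with compact supports in $\cO_1$, such that at each point of $\cO_1$ one of them is positive. Choose $\varepsilon_k>0$ so small that $\sum_k\varepsilon_k\sigma_k$ and $X=\sum_k\varepsilon_k\sigma_kY$ converge in $C^1$ on the sphere. Then $X$ vanishes outside $\cO_1$ and is a positive continuous multiple of $Y$ inside it. Extend $X$ homogeneously with degree one, and let $\cO$ be the cone over $\cO_1$. The stated properties follow.
\end{proof}

\end{document}
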